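# A Note on the Evidence Needed for Inductive Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971) applied his theory of inductive generalization to the wins of noughts and crosses, obtained a false law, and remarked that richer descriptions of the board call for many more examples. We ask how many examples are needed. We use an $m\times m$ board, with $m$ large, and draw equally many wins and non-wins uniformly at random from all markings of the board, legal or not.

With Plotkin's own description there is a threshold at $(3/2+o(1))^{m^2}$ examples. Below it, his best explanation recognizes almost no win, even if further non-wins are supplied. Above it, the best explanation of the wins has exactly four clauses and is almost always right. With his alternative predicate $Occ$, the threshold is $(3+o(1))^{m^2}$, essentially the number of all positions.

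The first result rests on a formula for the exponential threshold at which the least generalization of random positions begins to cover new ones. The formula holds for any fixed set of predicates of single squares, when the squares are marked independently with a fixed distribution.

## INTRODUCTION

A method of induction should eventually say something about cases it has not been shown. This paper finds how long one must wait for that, when the method is that of Plotkin (1971) and the cases are random positions on a board.

The method explains the facts by as few clauses as possible, each a least generalization of some of the facts. On noughts and crosses it produced two clauses, which covered all the wins and some other positions besides. Plotkin put this down to a shortage of negative evidence. He also considered recording blank squares, recording negative information, and making the mark an argument of a single predicate $Occ$. He reported that the first and last of these need many more examples, but gave no estimate.

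The closest later work is that of ten Cate, Funk, Jung and Lutz (2023a, 2023b). They show that a learner which returns a most specific fitting conjunctive query, in effect a single least generalization, can need more than polynomially many examples. Their distribution is constructed for the purpose. We use the uniform distribution, obtain lower bounds exponential in the size of an example, and match the exponents with upper bounds. We also treat explanations with several clauses. Giordana and Saitta (2000) studied experimentally when a random clause covers a random example; our clauses are the ones a learner produces. Łuczak and Nešetřil (2006) studied homomorphisms from the powers of one random structure. We need products of exponentially many different structures, and the threshold is decided by the least typical of them.

The first part of the paper makes the question precise. The second finds the threshold for a single least generalization, by an argument about information. The third returns to the experiment with noughts and crosses.

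## PHILOSOPHY

Suppose that every win shown to a learner contains many noughts. They have nothing to do with winning, but a least generalization keeps everything the examples have in common. One might hope that a moderate number of random examples would have little in common except the win. We shall see that this is false, and stays false until, roughly, the learner meets a position with no noughts at all.

### Positions, languages and prediction

Let $\Sigma$ be a finite set of *marks*, and $p$ a distribution giving each mark positive probability. Write $[m]=\{1,\ldots,m\}$. A *position* is a map $A:[m]^2\to\Sigma$. In a *random position* the marks are independent, with distribution $p$.

A *language* $L$ is a set of non-empty proper subsets of $\Sigma$, called *predicates*. Each observed position $A$ receives its own name $s$. The evidence about it is the conjunction of the literals $P(a,b,s)$ for which $P\in L$ and $A(a,b)\in P$. Here $a$, $b$ and $s$ are constants. Negative literals count as further predicates, since subsumption never matches opposite signs. We write $C_A$ for the clause saying that this evidence implies $Win(s)$.

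A clause $C$ *subsumes* $D$ if $C\sigma\subseteq D$ for some substitution $\sigma$. We write $\inf\{A_1,\ldots,A_n\}$ for the least generalization of $C_{A_1},\ldots,C_{A_n}$ under subsumption.

*Definition.* A clause *covers* a position $B$ if it subsumes $C_B$ when $B$ is given a new name. A set of clauses covers $B$ if one of its members does.

Throughout, $\Sigma$, $p$, $L$ and a small $\eta>0$ are fixed, and $m\to\infty$. 'With high probability' means with probability tending to 1.

### Best explanations of the wins

In noughts and crosses the marks are cross, nought and blank, and $p$ is uniform. There are four *kinds* of *line*: rows, columns, the main diagonal and the other diagonal. A *win* is any position with a line of crosses. We do not ask whether it could arise in play.

The predicates $XX$, $OO$ and $BB$ each contain one mark. There is also the *Occ description*, which is not a language in the above sense. It has a literal $Occ(A(a,b),a,b,s)$ for every square, the three marks being constants.

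The data are $n$ uniformly chosen wins and $n$ uniformly chosen non-wins, all independent. In Plotkin's terms this is a positive problem in the solvable subcase S2. The part $H^+$ of a solution which explains the wins is then, up to equivalence, a set of clauses satisfying:

W1 Each member is the least generalization of some of the observed wins.

W2 The clause of each observed win is subsumed by some member.

W3 No member covers an observed non-win.

W4 No set with fewer clauses satisfies W1–W3.

We call any such set a *best explanation*. Our results hold for all of them, so Plotkin's further rules for breaking ties will not matter.

In each description listed in table 1, a best explanation has at most four clauses. For the row wins are defined by
$$XX(x,1,s)\wedge\cdots\wedge XX(x,m,s)\rightarrow Win(s),$$
with $x$ and $s$ variables, or by its counterpart with $Occ$. So the least generalization of the observed row wins covers only wins. The same goes for the other three kinds.

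### The thresholds

An entry $t$ in table 1 means that, with high probability, there is failure when $n\le(t-\eta)^{m^2}$ and success when $n\ge(t+\eta)^{m^2}$. The middle column comes from theorem 1, and the last from theorems 1, 2 and 3.

Table 1

| Description | The least generalization of random positions covers most positions | A best explanation is right about most wins and most non-wins |
|---|---|---|
| $XX,OO$ | $3/2$ | $3/2$ |
| $XX,OO,BB$ | $3/2$ | only bounded by $3/2$ and $3$ |
| $XX,OO$ and negations | $3/2$ | only bounded by $3/2$ and $3$ |
| $XX,OO,BB$ and negations | $3$ | $3$ |
| $Occ$ | – | $3$ |

## MATHEMATICS: COVERING, RESISTANCE AND A THRESHOLD

### Least generalization for positions

Given $A_1,\ldots,A_n$ and $x,y\in[m]^n$, call $(x,y)$ a *$P$-edge* if $A_i(x_i,y_i)\in P$ for every $i$. Write $\mathbf a$ for the constant tuple $(a,\ldots,a)$. The first lemma is the familiar description of a least generalization as a product.

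*Lemma* 1

For $n\ge2$, the clause $\inf\{A_1,\ldots,A_n\}$ covers $B$ iff there is an $f:[m]^n\to[m]$ such that $f(\mathbf a)=a$ for all $a$, and $B(f(x),f(y))\in P$ for every $P\in L$ and every $P$-edge $(x,y)$.

*Proof.* The construction of Plotkin (1970) gives a clause with conclusion $Win(s)$ and one premise $P(v_x,v_y,s)$ for each $P$-edge. Here $s$ is a variable, $v_{\mathbf a}$ is the constant $a$, and the other $v_x$ are distinct variables. A subsuming substitution is just an $f$ as described. ∎

When $n=1$ the clause contains the name of $A_1$, and covers nothing.

### Positions which resist generalization

A set $Q\subseteq L$ is *incompatible* if no mark belongs to all its members. Fix such a $Q$ and a position $B$.

For $P\subseteq\Sigma$, let $\Phi_P(c,d)$ be 1 if $B(c,d)\notin P$, and 0 otherwise. Let $D$ be a real matrix indexed by $R\times S$, where $R,S\subseteq[m]$. Define $\|D\|_B$ to be the largest operator norm of any of the matrices
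$$\big(D(a,b)\,\Phi_P(\varphi a,\psi b)\big)_{a,b},\qquad P\in L\cup\{\emptyset\},\quad\varphi:R\to[m],\quad\psi:S\to[m].$$
This is at least the operator norm of $D$, and it does not increase on passing to a submatrix. We regard such a matrix as a weighted bipartite graph, whose vertex set $V$ is the disjoint union of $R$ and $S$.

*Definition.* $A$ *resists* $B$ with constant $K$ if there are sets $R,S$, and probability distributions $u$ and $w_P$ $(P\in Q)$ on $R\times S$, such that:

R1 $w_P(a,b)>0$ only if $A(a,b)\in P$.

R2 All these distributions have the same marginals, and the marginals are positive.

R3 For each of these distributions $w$, and each $t:V\to\mathbb R$,
$$\min_c\sum_{v\in V}(t(v)-c)^2\le Km\sum_{a,b}w(a,b)(t(a)-t(b))^2.$$

R4 $\|w_P-u\|_B\le Km^{-5/4}$ for each $P\in Q$.

The point of the next lemma is that it places no bound on $n$. The conditioning in its proof is taken from direct sum arguments in communication complexity (Bar-Yossef *et al.* 2004, Braverman and Rao 2014).

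*Lemma* 2

Suppose that $A_1,\ldots,A_n$ all resist $B$ with constant $K$, and that $16K^2m^{-1/4}\ln m<1/|Q|$. Then there are no $f,g:[m]^n\to[m]$ such that $B(f(x),g(y))\in P$ for every $P\in Q$ and every $P$-edge $(x,y)$. In particular, $\inf\{A_1,\ldots,A_n\}$ does not cover $B$.

*Proof.* Take any $f,g$ and any $P\in Q$. Write $u_i,w_i$ for the distributions $u,w_P$ belonging to $A_i$. Under the distribution $\mu_i$, let the pairs $(x_j,y_j)$ be independent, with distribution $w_j$ for $j\le i$ and $u_j$ for $j>i$. Let $e_i$ be the expectation of $\Phi_P(f(x),g(y))$ under $\mu_i$. We shall show that
$$|e_n-e_0|\le16K^2m^{-1/4}\ln m.\tag{1}$$

This suffices. If $f,g$ were as in the statement, R1 would give $e_n=0$, and so $e_0<1/|Q|$, for every $P\in Q$. But $\mu_0$ does not depend on $P$, and $\sum_{P\in Q}\Phi_P\ge1$ everywhere because $Q$ is incompatible.

To prove (1), fix $i$ and put $Z=(x_{<i},y_{>i})$. By R2, $Z$ has the same distribution under every $\mu_j$. Fix a value of $Z$. Let $F(a)$ be the distribution of $f(x)$ under $\mu_0$, given this value and $x_i=a$. Let $G(b)$ be the distribution of $g(y)$ under $\mu_n$, given this value and $y_i=b$.

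Under either $\mu_i$ or $\mu_{i-1}$, given $Z$ and $(x_i,y_i)=(a,b)$, the values $f(x)$ and $g(y)$ are independent, with distributions $F(a)$ and $G(b)$. Extend $\Phi_P$ bilinearly and put $D=w_i-u_i$. The rows and columns of $D$ sum to zero. So for any vectors $F_*,G_*$ depending only on $Z$,
$$e_i-e_{i-1}=\mathbb E_Z\sum_{a,b}D(a,b)\,\Phi_P\big(F(a)-F_*,\,G(b)-G_*\big).\tag{2}$$

For any vectors $\alpha_a,\beta_b\in\mathbb R^m$ we have
$$\Big|\sum_{a,b}D(a,b)\Phi_P(\alpha_a,\beta_b)\Big|\le\|D\|_B\Big(\sum_a\|\alpha_a\|_1^2\Big)^{1/2}\Big(\sum_b\|\beta_b\|_1^2\Big)^{1/2}.\tag{3}$$
Indeed, the sum is affine in each vector separately. We may therefore replace each vector by an extreme point of the $\ell_1$ ball of the same radius, that is, by a multiple of a coordinate vector. Then (3) is the definition of $\|D\|_B$.

Next we choose $F_*$. Extend $F$ to the columns by $F(b)=\sum_au_i(a\mid b)F(a)$. Taking square roots coordinatewise, put
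$$\mathcal E=\sum_{a,b}u_i(a,b)\,\big\|\sqrt{F(a)}-\sqrt{F(b)}\big\|_2^2.$$
By R3, applied to each coordinate, some vector $c$ satisfies $\sum_v\|\sqrt{F(v)}-c\|_2^2\le Km\mathcal E$. Let $F_*$ be the $F(v)$ whose square root is nearest to $c$. Any two distributions satisfy $\|F-F'\|_1\le2\|\sqrt F-\sqrt{F'}\|_2$. Hence
$$\sum_a\|F(a)-F_*\|_1^2\le16Km\mathcal E.$$

The relative entropy of $F$ with respect to $F'$ is at least $\|\sqrt F-\sqrt{F'}\|_2^2$. So $\mathbb E_Z\,\mathcal E$ is at most the conditional mutual information
$$I_i=I(f(x);x_i\mid x_{<i},y_{\ge i}),$$
computed under $\mu_0$. Given $x_{<i}$, the tuple $y_{<i}$ is independent of $(x,y_{\ge i})$. Thus $I_i=I(f(x);x_i\mid x_{<i},y)$, and the chain rule gives
$$\sum_iI_i=I(f(x);x\mid y)\le\ln m.$$

Treat $G$ in the same way, using $w_i$ and $\mu_n$. The corresponding quantities are $J_i=I(g(y);y_i\mid y_{>i},x)$, and their sum is also at most $\ln m$. Now (2), (3) and R4 give
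$$|e_i-e_{i-1}|\le8K^2m^{-1/4}(I_i+J_i).$$
Summing over $i$ proves (1). ∎

### A sufficient condition for resistance

R2 and R3 can be obtained by trimming and correcting weights which satisfy neither. The first step, finding an expander by maximizing a density, is a standard device (compare Komlós and Szemerédi 1996).

*Lemma* 3

For $\beta,\delta\in(0,1)$ there is a $K$ such that the following holds for large $m$ and all $A,B$. Let $U$ be an $m\times m$ matrix of zeros and ones, with at least $\beta m^2$ ones. For $P\in Q$, let $W_P$ have entries in $[0,1/\delta]$, vanish wherever $A(a,b)\notin P$, and satisfy $\|W_P-U\|_B\le m^{3/5}$. Then $A$ resists $B$ with constant $K$.

*Proof.* Implied constants depend only on $\beta$, $\delta$ and $L$. In a weighted graph $N$, let $N(v)$ be the total weight at the vertex $v$, and $\partial N(X)$ the total weight of the edges leaving $X$. Put $D_P=W_P-U$.

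(a) In the graph $U$, choose a non-empty vertex set $V_0$ maximizing $\lambda=e(V_0)/|V_0|^{3/2}$, where $e$ counts the edges inside a set. Comparison with the whole graph gives $\lambda\ge\beta\sqrt m/3$. Since $e(V_0)\le|V_0|^2/4$, we have $\sqrt{|V_0|}\ge4\lambda$.

Let $X\subseteq V_0$ with $|X|\le|V_0|/2$. The number of edges from $X$ to $V_0\setminus X$ is at least
$$\lambda\big(|V_0|^{3/2}-|X|^{3/2}-|V_0\setminus X|^{3/2}\big)\ge\lambda|X|\big(\sqrt{|V_0|}-\sqrt{|X|}\big)\ge\lambda^2|X|\ge\gamma m|X|,$$
where $\gamma=\beta^2/9$.

(b) Restrict all the matrices to $V_0$. The bound on the operator norm gives $\sum_vD_P(v)^2\le2m^{11/5}$. So only $O(m^{7/10})$ vertices have $|D_P(v)|>m^{3/4}$ for some $P$. Delete these, call the remainder $V=R\sqcup S$, and restrict the matrices again. Then $|V|$ is of order $m$, and $D_P(v)=O(m^{3/4})$ for all $v\in V$.

Let $X\subseteq V$ with $|X|\le|V|/2$. By (a), $\partial U(X)\ge(\gamma m-O(m^{7/10}))|X|$. Also
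$$\partial D_P(X)=\sum_{v\in X}D_P(v)-2\sum_{a\in X\cap R,\ b\in X\cap S}D_P(a,b)=O(m^{3/4}|X|),$$
where the operator norm bounds the second sum. So $\partial U(X)$ and $\partial W_P(X)$ are both at least $\gamma m|X|/2$.

(c) Give each row $a$ the supply $D_P(a)$, and each column $b$ the supply $-D_P(b)$. These sum to zero. Give the edge $(a,b)$ capacity $\varepsilon W_P(a,b)$ in either direction.

Supplies summing to zero can be routed provided that the net supply of each set is at most the capacity leaving it (Gale 1957). By (b), applied to the smaller side of each cut, this holds for some $\varepsilon=O(m^{-1/4})$. The flow is a matrix $Y_P$ with the same row and column sums as $D_P$, and with $|Y_P|\le\varepsilon W_P$ entrywise.

Put $W'_P=W_P-Y_P$. Then $W'_P\ge W_P/2$, and $W'_P$ has the row and column sums of $U$. Their common total weight $\tau$ is at most $m^2$, and by (b) it is of order $m^2$. Set $u=U/\tau$ and $w_P=W'_P/\tau$. Conditions R1 and R2 hold. So does R4, since
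$$\|w_P-u\|_B\le(m^{3/5}+\varepsilon m/\delta)/\tau=O(m^{-5/4}).$$

(d) R3 follows by the usual proof of Cheeger's inequality. Let $N$ be $U$ or $W'_P$. Then $N(v)\le m$, and $\partial N(X)\ge\gamma m|X|/4$ whenever $|X|\le|V|/2$. If $t\ge0$ vanishes on at least half of $V$, integration over the level sets of $t^2$ gives
$$\frac{\gamma m}4\sum_vt(v)^2\le\sum_{a,b}N(a,b)|t(a)^2-t(b)^2|\le\Big(\sum_{a,b}N(a,b)(t(a)-t(b))^2\Big)^{1/2}\Big(2m\sum_vt(v)^2\Big)^{1/2}.$$
For a general $t$, subtract a median and apply this to the positive and negative parts. This gives R3 with constant $32/\gamma^2$. ∎

### The chance that a position fails to resist

Put $q=\max_{P\in Q}(1-p(P))$. A position in which some $P\in Q$ never occurs cannot satisfy R1. So a random position fails to resist with probability at least $q^{m^2}$. On the exponential scale, this is the whole truth.

*Lemma* 4

For each $\eta>0$ there is a $K$ such that, for large $m$ and every $B$, a random position fails to resist $B$ with constant $K$ with probability at most $(q+\eta)^{m^2}$.

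*Proof.* We may assume $q+\eta<1$. Write $\mathrm{KL}$ for relative entropy. If a distribution $\pi$ on $\Sigma$ has $\pi(P)=0$ for some $P\in Q$, then $\mathrm{KL}(\pi\|p)\ge-\ln q$. By compactness there is a $\delta\in(0,1)$ such that $\mathrm{KL}(\pi\|p)\ge-\ln(q+\eta/2)$ whenever $\pi(P)<\delta$ for some $P\in Q$. Define $\beta>0$ by
$$1-2\beta=\frac{\ln(q+\eta)}{\ln(q+\eta/2)},$$
and take $K$ from lemma 3.

It is enough to show that every set $\mathcal A$ of positions with probability greater than $(q+\eta)^{m^2}$ contains a position which resists $B$.

Let $A$ be a random position conditioned to lie in $\mathcal A$. Reveal its squares in a fixed order, and let $\pi_{ab}$ be the distribution of $A(a,b)$ given the earlier squares. By the chain rule,
$$\sum_{a,b}\mathbb E\,\mathrm{KL}(\pi_{ab}\|p)=-\ln\Pr(\mathcal A)<-m^2\ln(q+\eta).$$
Call $(a,b)$ *open* if $\pi_{ab}(P)\ge\delta$ for all $P\in Q$. The expected fraction of open squares is then at least $2\beta$. So with probability at least $\beta$ there are at least $\beta m^2$ of them.

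Let $U$ be the indicator matrix of the open squares. Let $W_P(a,b)$ be $1/\pi_{ab}(P)$ if $(a,b)$ is open and $A(a,b)\in P$, and 0 otherwise. The entries of $W_P-U$, in the order revealed, are martingale differences bounded by $1/\delta$. Fix unit vectors $\xi,\zeta$ and a matrix $\Psi$ of zeros and ones. The inequality of Azuma (1967) gives
$$\Pr\Big(\Big|\sum_{a,b}(W_P-U)(a,b)\,\Psi(a,b)\,\xi_a\zeta_b\Big|>\tfrac12m^{3/5}\Big)\le2\exp(-\delta^2m^{6/5}/8).$$

The definition of $\|\cdot\|_B$ involves at most $(|L|+1)m^{2m}$ matrices $\Psi$. The unit sphere has a $\frac14$-net of at most $9^m$ points, and an operator norm is at most twice the largest absolute value of the bilinear form on that net. So there are only $e^{O(m\log m)}$ events to exclude. With probability tending to 1, uniformly in $B$ and $\mathcal A$, we have $\|W_P-U\|_B\le m^{3/5}$ for all $P\in Q$.

Some $A\in\mathcal A$ therefore satisfies all the hypotheses of lemma 3. ∎

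### The threshold for an arbitrary language

*Definition.* Let
$$\theta(L)=\max_Q\ \min_{P\in Q}\ \frac1{1-p(P)},$$
where $Q$ ranges over the incompatible subsets of $L$. If there are none, let $\theta(L)=1$.

In other words, list the predicates in decreasing order of probability, and stop at the first $P$ which makes the list incompatible. Then $\theta(L)^{m^2}$ is the expected wait for a position in which $P$ never occurs.

Call a distribution on positions *diffuse* if it gives each position at most $e^{o(m^2)}$ times its probability as a random position.

*Theorem* 1

(1) Let $\theta(L)>1$ and $n\le(\theta(L)-\eta)^{m^2}$, and let $A_1,\ldots,A_n$ be drawn from a diffuse distribution. There is a $c>0$ such that, for large $m$ and each position $B$, the probability that $B$ is covered by the least generalization of some subset of the $A_i$ is at most $e^{-cm^2}$.

(2) Let $n\ge(\theta(L)+\eta)^{m^2}$, and let $A_1,\ldots,A_n$ be independent random positions. With high probability, $\inf\{A_1,\ldots,A_n\}$ covers a set of positions of probability $1-o(1)$.

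*Proof.* (1) Choose $Q$ attaining the maximum, so that $q=1/\theta(L)$. Choose $\eta'>0$ with $(\theta(L)-\eta)(q+\eta')<1$. By lemma 4, all the $A_i$ resist $B$, except with probability at most $ne^{o(m^2)}(q+\eta')^{m^2}$. Lemma 2 then applies to every subset of them.

(2) Let $L_0$ consist of the predicates with $1/(1-p(P))>\theta(L)$. It is not incompatible, so some mark $\kappa$ lies in all its members.

A predicate outside $L_0$ is absent from a random position with probability at least $\theta(L)^{-m^2}$. A predicate in $L_0$ is absent from a given row or column with probability $e^{-O(m)}$. With high probability, each of these $O(m)$ events occurs in some $A_i$. Then there are $P$-edges only for $P\in L_0$, and no edge has a constant tuple as an end.

If $B(d,d)=\kappa$ for some $d$, send every non-constant tuple to $d$. By lemma 1, $B$ is covered. A random $B$ has such a $d$ with probability $1-(1-p(\kappa))^m$. ∎

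For the language consisting of $XX$ alone, the proof of (2) needs only $(3/2+\eta)^m$ examples. Recording the noughts as well raises the exponent from at most $m$ to $m^2$. After that, neither $BB$ nor the negations of $XX$ and $OO$ change $\theta$. But $BB$ together with negations raises $\theta$ to 3, because 'not a cross', 'not a nought' and 'not blank' are incompatible.

*Corollary*

For each fixed $d\ge2$, theorem 1 holds for positions $[m]^d\to\Sigma$, with $m^d$ in place of $m^2$.

*Proof.* Lemma 1 and part (2) are proved as before. For (1), cut each position into $m^{d-2}$ slices by fixing its last $d-2$ coordinates. The slices of a random position are independent. By lemma 4, it has a slice which resists every slice of $B$, except with probability at most $\big(m^{d-2}(q+\eta')^{m^2}\big)^{m^{d-2}}$. Choose such a slice in each $A_i$. A covering map would send their product into a single slice of $B$, contrary to lemma 2. ∎

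## APPLICATION: THE WINS OF NOUGHTS AND CROSSES

### The description by crosses and noughts

A random position is a win with probability at least $3^{-m}$, so the uniform distribution on wins is diffuse. Theorem 1 will therefore give the lower bound. The upper bound needs a further argument, because a best explanation may divide the useful examples among its clauses in any way.

*Theorem* 2

In the language $\{XX,OO\}$ the following hold, with high probability, for every best explanation $H$.

(1) If $n\le(3/2-\eta)^{m^2}$, then $H$ covers a fraction $o(1)$ of the wins. This remains true whatever non-wins are supplied.

(2) If $n\le(3/2-\eta)^{m^2/2}$, then $H$ consists of one clause.

(3) If $n\ge(3/2+\eta)^{m^2}$, then $H$ has exactly four clauses. It covers every win with a cross on the main diagonal, and no non-win with at most $0.35m^2$ crosses. In particular, it is right about all but a fraction $o(1)$ of the wins and of the non-wins.

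*Proof.* By theorem 1, the expected fraction of wins covered by any clause satisfying W1 is at most $e^{-cm^2}$. Markov's inequality gives (1).

For (2), apply lemma 4 to each of the $n^2$ pairs of an observed win and an observed non-win. With high probability the first always resists the second. By lemma 2, the least generalization of all the observed wins satisfies W3.

We prove (3) in three steps. Write $\bar z=m+1-z$. A position is *clean* for a line $\ell$ and an index $z$ if it has no noughts, has crosses all along $\ell$, and has no other crosses in the rows and columns numbered $z$ and $\bar z$.

(a) With high probability the data satisfy:

D1 For every line $\ell$ and any four indices, at least five observed wins are clean for $\ell$ and all four indices.

D2 For every non-win $B$ with at most $0.35m^2$ crosses, some observed non-win has a cross wherever $B$ has one.

For D1 there are polynomially many requirements. Each observed win is clean in the required way with probability at least $(2/3)^{m^2}2^{-17m}$.

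For D2, pick on each line a square where $B$ has no cross. A random position has no cross on these squares, and has all the crosses of $B$, with probability at least $3^{-0.35m^2}(2/3)^{2m+2}$. It is then a non-win. Since $3^{0.35}<3/2$, the chance that no observed non-win serves is doubly exponentially small in $m^2$. There are at most $3^{m^2}$ choices of $B$.

From D2 and W3 we obtain:

D3 A clause of $H$ without $OO$ literals covers no non-win with at most $0.35m^2$ crosses.

(b) Fix a line $\ell$. Some clause $C_\ell$ of $H$ subsumes, for every $z$, the clauses of at least two observed wins clean for $\ell$ and $z$. Otherwise, choose an offending index for each of the at most four clauses of $H$. The five wins which D1 provides for these indices would contradict W2. Clearly $C_\ell$ has no $OO$ literals.

If $\ell$ is a row or column, let $d$ be its number. If it is a diagonal, let $d$ be arbitrary. Let $T_\ell$ be the position with crosses on $\ell$ and at $(d,d)$, and blanks elsewhere. We show that $C_\ell$ covers $T_\ell$.

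Let $A_1,\ldots,A_t$ be the observed wins whose clauses $C_\ell$ subsumes. It subsumes their least generalization, so we may use lemma 1. Choose $i(z)=i(\bar z)$ such that $A_{i(z)}$ is clean for $\ell$ and $z$. For $x\in[m]^t$ put
$$\sigma(x)=\{z\mid x_{i(z)}=z\}.$$
Let $f(x)=z$ if $\sigma(x)=\{z\}$, and $f(x)=d$ if $\sigma(x)$ is not a singleton. Then $f(\mathbf a)=a$. There are no $OO$-edges. For an $XX$-edge $(x,y)$, cleanness gives the following.

- If $\ell$ is a row, then $\sigma(x)\subseteq\{d\}$, so $f(x)=d$.
- If $\ell$ is a column, then $\sigma(y)\subseteq\{d\}$, so $f(y)=d$.
- If $\ell$ is the main diagonal, then $\sigma(x)=\sigma(y)$, so $f(x)=f(y)$.
- If $\ell$ is the other diagonal, then $\sigma(y)=\{\bar z\mid z\in\sigma(x)\}$, so $(f(x),f(y))$ is on $\ell$ or equals $(d,d)$.

Thus $C_\ell$ covers $T_\ell$, and with it every position containing the crosses of $T_\ell$. It follows that $H$ covers every win with a cross on the main diagonal.

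(c) Let $\ell$ and $\ell'$ be of different kinds, and suppose that $C_\ell=C_{\ell'}$. This clause subsumes $\inf\{T_\ell,T_{\ell'}\}$. We show that the latter covers a non-win with few crosses. Call two pairs in $[m]^2$ *neighbours* if they are joined, in either direction, by an $XX$-edge of $T_\ell,T_{\ell'}$.

The two positions have at most two crosses in common. Choose indices $z$ and $z'\notin\{z,\bar z\}$, avoiding the coordinates of these crosses and the two values of $d$. Then $\mathbf z$ and $\mathbf z'$ have no constant neighbours.

They also have no common neighbour. If the lines are a row and a column, they have no neighbours at all. Otherwise we may suppose that $\ell$ is a diagonal. A neighbour of $\mathbf z$ then has first coordinate $z$ or $\bar z$, and a neighbour of $\mathbf z'$ has first coordinate $z'$ or $\bar z'$.

Choose distinct $c,c'\notin\{z,z'\}$. Let $f(\mathbf a)=a$. Let $f$ send the neighbours of $\mathbf z$ to $c'$, and all other non-constant pairs to $c$. Let $B$ have crosses at the images of the edges, and blanks elsewhere. By lemma 1, $B$ is covered.

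All but at most two crosses of $B$ lie in the rows and columns numbered $c$ and $c'$. These four lines are incomplete, since $(c,z)$, $(z,c)$, $(c',z')$ and $(z',c')$ are blank. Any other line has at most six crosses. So $B$ is a non-win with at most $4m+2$ crosses, contrary to D3.

The four kinds of line therefore use four different clauses, and these are all of $H$. None has an $OO$ literal, so D3 applies to each. Finally, almost all wins have a cross on the main diagonal, and almost all non-wins have at most $0.35m^2$ crosses. ∎

### The description by a single predicate *Occ*

With $Occ$, the marks are generalized as well as the coordinates. As in lemma 1, if $\inf\{A_1,\ldots,A_n\}$ covers $B$, there are functions $f$ and $h$ such that $f(\mathbf a)=a$ and
$$B(f(x),f(y))=h\big(A_1(x_1,y_1),\ldots,A_n(x_n,y_n)\big)\quad\text{for all }x,y\in[m]^n.\tag{4}$$
The $i$th argument of $h$ ranges over the marks occurring in $A_i$. We shall see that either one example is already derived from $B$ in a simple way, or $B$ has an algebraic structure which most positions lack.

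*Definition.* Let $k=\lceil m^{1/4}\rceil$. A position $B$ is *irregular* if:

I1 Its rows are all different, and so are its columns.

I2 There are no distinct rows $a_1,\ldots,a_k$ and distinct columns $b_1,\ldots,b_k$ with $B(a_i,b_j)=B(a_j,b_i)$ for all $i,j$.

I3 It cannot be written as $B(a,b)=\hat h\big(\prod_jg_j^{E_j(a,b)}\big)$. Here the $g_j$ are distinct elements of a commutative monoid with fewer than $k$ elements, $\hat h$ maps this monoid to $\Sigma$, and the $E_j$ are matrices of zeros and ones, at most one of which has more than $2\sqrt m+2$ different rows.

*Lemma* 5

All but a fraction $o(1)$ of the wins are irregular.

*Proof.* Condition a random position on having crosses along a given line. Then I1 fails with probability at most $m^23^{2-m}$. A violation of I2 equates $k(k-1)/2$ disjoint pairs of squares, of which at most $k$ meet the line. So I2 fails with probability at most $m^{2k}3^{k-k(k-1)/2}$. Both bounds remain $o(1)$ when summed over the $2m+2$ lines.

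An expression as in I3 is specified by $m^2$ bits for one matrix, $O(m^{3/2})$ bits for each of fewer than $k$ others, and $O(k^2\log k)$ further bits. So at most $2^{m^2+O(m^{7/4})}$ positions violate I3, whereas there are at least $3^{m^2-m}$ wins. ∎

Say that $A$ is *derived from* $B$ if
$$A(a,b)=\chi\big(B(\varphi_1a,\psi_1b),\,B(\varphi_2a,\psi_2b),\,B(\varphi_3a,\psi_3b)\big)$$
for some $\chi:\Sigma^3\to\Sigma$ and some maps $\varphi_j,\psi_j:[m]\to[m]$. At most $3^{27}m^{6m}$ positions are derived from a given $B$.

*Lemma* 6

If $B$ is irregular and (4) holds, then some $A_i$ is derived from $B$.

*Proof.* Call two marks of $A_i$ *equivalent* if exchanging them in the $i$th argument never changes the value of $h$.

Suppose that some $A_i$ has three inequivalent marks. For each pair of them, fix the other coordinates of $x$ and $y$ so that $h$ separates that pair. Then (4) expresses a function of $A_i(a,b)$ which separates the pair in the form $B(\varphi a,\psi b)$. The three functions together determine $A_i(a,b)$, so $A_i$ is derived from $B$.

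Suppose instead that each $A_i$ has at most two classes of marks. We shall contradict I3. Let $I$ be the set of $i$ with two classes, and let the matrix $E_i$ of zeros and ones record the class of each square of $A_i$. Write $M(x,y)=B(f(x),f(y))$. We may now regard $h$ as a function on $\{0,1\}^I$ which depends on all its arguments, with
$$M(x,y)=h\big((E_i(x_i,y_i))_{i\in I}\big).$$
The set $I$ is non-empty, since $B$ is not constant.

(a) Each $E_i$ has a non-constant column. Otherwise row $x$ of $M$ does not depend on $x_i$. By I1, and since $f$ is onto, $f(x)$ does not depend on $x_i$. Then $M(x,y)$ depends on neither $x_i$ nor $y_i$, which is impossible for $i\in I$. Similarly $E_i$ has a non-constant row.

Take a non-constant row $a$ and a non-constant column $b$, and name the two classes so that $E_i(a,b)=0$. There are $a',b'$ with $E_i(a',b)=E_i(a,b')=1$. The submatrix on $\{a,a'\}\times\{b,b'\}$ is then the table of either inclusive or exclusive 'or'.

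(b) These operations, one in each coordinate, make $\{0,1\}^I$ a commutative monoid. The matrix $(h(z\cdot w))_{z,w}$ is a submatrix of $M$.

Identify $z$ and $z'$ when $h(z\cdot w)=h(z'\cdot w)$ for all $w$. This is a congruence. Let $G$ be the quotient monoid, and $\hat h$ the function which $h$ induces on it. Representatives of the classes give a symmetric submatrix of $M$ whose rows are all different, as are its columns. Under $f$ they go to distinct rows and distinct columns of $B$. By I2, $|G|<k$.

(c) Let $g_i$ be the class of the $i$th unit vector, so that $h(z)=\hat h(\prod_ig_i^{z_i})$. Since $h$ depends on $z_i$, we have $g_i\ne1$. So exactly one of $g_i^2=g_i$ and $g_i^2=1$ holds.

For each $g$ among the $g_i$, combine the values $E_i(x_i,y_i)$ for which $g_i=g$. Use inclusive 'or' if $g^2=g$, and exclusive 'or' if $g^2=1$. Calling the result $E_g(x,y)$, we obtain
$$M(x,y)=\hat h\Big(\prod_gg^{E_g(x,y)}\Big).\tag{5}$$
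The matrices $E_g$ depend on disjoint blocks of coordinates. By (a), each has a non-constant row. The right side of (5) depends on each exponent, since $h$ depends on each argument.

(d) Let $r_g\ge1$ be the number of different non-constant rows of $E_g$, counting a row and its complement as one. We claim that $\prod_gr_g\le m$.

Let $x$ and $x'$ select non-constant rows in every block. Suppose that in block $g$ their rows are neither equal nor complementary. Then there are two columns of $E_g$ on which one of the rows, say that of $x$, takes different values, while the other takes equal values. Since all the rows selected by $x$ are non-constant, we can choose the other blocks of $y$ so that $M(x,y)$ is sensitive to the exponent of $g$. Moving between the two columns now changes $M(x,y)$ but not $M(x',y)$.

So rows $x$ and $x'$ of $M$ differ. As $M$ has at most $m$ different rows, the claim follows.

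Hence at most one $r_g$ exceeds $\sqrt m$, and every other $E_g$ has at most $2\sqrt m+2$ different rows. Restricting (5) to constant $x$ and $y$ contradicts I3. ∎

*Theorem* 3

The following hold, with high probability, for every best explanation $H$.

(1) Let the description be by $Occ$, or by $XX,OO,BB$ and their negations. If $n\le(3-\eta)^{m^2}$, then $H$ covers a fraction $o(1)$ of the wins, whatever non-wins are supplied.

(2) In any description of table 1, if $n\ge(3+\eta)^{m^2}$, then $H$ covers exactly the wins.

*Proof.* (1) The second description has $\theta=3$, so theorem 1 and Markov's inequality apply.

For $Occ$, fix an irregular $B$. By lemma 6, the probability that a clause satisfying W1 covers $B$ is at most
$$n\cdot3^{27}m^{6m}\cdot3^{m-m^2}=o(1).$$
By lemma 5, the expected fraction of wins covered by such clauses is $o(1)$. Use Markov's inequality again.

(2) With high probability every position is observed at least five times. By W3, no non-win is covered. Of five copies of a win, two are subsumed by the same clause of $H$. That clause subsumes their least generalization, which covers the win by projection on either copy. ∎

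## CONCLUSIONS

On a large board with uniformly chosen examples, Plotkin's method learns the wins of noughts and crosses after $(3/2+o(1))^{m^2}$ of them. More negative evidence cannot bring this point forward. What the method lacks is a supply of wins from which the irrelevant marks are absent. His warning about $Occ$ is borne out: that description costs a further factor of $(2+o(1))^{m^2}$, and on this scale the method is then no better than learning by rote.

The expense comes from the choice of explanation. The four natural clauses have $O(m)$ literals in all. A learner which minimizes the number of literals therefore reaches any fixed accuracy with $O(m\log m)$ examples (Blumer *et al.* 1987).

Our results are asymptotic, and do not treat positions reached in play. One case also remains unsettled. Adding only $BB$, or only negations, leaves the threshold for a single least generalization at $3/2$. For best explanations in those two languages we have proved only failure below $3/2$ and success above $3$.
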